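# Variance-Based 3-Clustering in $O(n^{2d-1})$ Time and Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact partition of $n$ points in the $d$-dimensional space into three clusters with minimum sum-of-squared error, also known as the 3-means problem. Hasegawa, Imai, Inaba, Katoh and Nakano solved the planar case in $O(n^5)$ time and $O(n^2)$ space, or in $O(n^5\log n)$ time and $O(n)$ space. Enumeration of candidate partitions gives $O(n^{2d+1})$ time in general.

For every fixed $d\ge2$, counting arithmetic operations and comparisons of real numbers, we prove the following.

- An optimum 3-clustering can be found deterministically in $O(n^{2d-1})$ time and $O(n)$ space. The time is $O(n^3)$ in the plane and $O(n^5)$ in three dimensions.
- If at least three of the points are distinct, there are $O(n^{2d-1})$ optimum 3-clusterings.

The bounds hold in the worst case, with no assumption on general position, spread or cluster sizes. They follow from an estimate of the volume occupied by nearly optimum triples of centers.

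## 1 Introduction

Replacing a large point set by a few representatives, with the least total squared error, is the basic task of vector quantization. In color quantization the points lie in a three-dimensional space, and top-down methods repeatedly split them into a small number of groups. The exact complexity of the problem for few clusters in low dimensions is therefore of particular interest.

Let $S$ be a set of $n$ points in $\mathbb R^d$, with repetitions allowed. A $k$-clustering is a partition $P=(P_1,\dots,P_k)$ of $S$. Writing $\bar p(T)$ for the centroid of $T$, its sum-of-squared error is
$$\mathrm{Error}(P)=\sum_{j=1}^k\sum_{p\in P_j}|p-\bar p(P_j)|^2 .$$
We allow empty clusters, which contribute zero. The min-sum $k$-clustering problem, or $k$-means problem, asks for a $k$-clustering of least error.

Hasegawa, Imai, Inaba, Katoh and Nakano [3] solved the case $k=2$ in $O(n^d)$ time and $O(n)$ space. For $k=3$ and $d=2$ they obtained $O(n^5\log n)$ time with $O(n)$ space, and $O(n^5)$ time with $O(n^2)$ space [3, Theorem 2.4]. Inaba, Katoh and Imai [5] gave the general bound $O(n^{dk+1})$. Onn and Schulman [9] showed how to maximize a convex function of the sums of $k$ parts of $n$ vectors in $\mathbb R^m$ with $O(n^{m(k-1)-1})$ operations. Applied to the vectors $(p,1)$, this gives $O(n^{2d+1})$ for three clusters. We know of no better published bound for this case.

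Later work has mostly concerned growing $k$ or $d$. The planar problem is NP-hard when $k$ is part of the input [6]. Bai, Fomin and Xu [1] recently solved it in $n^{O(k/(\log k)^{2/3})}$ time, an improvement for large $k$. They also proved that, for each fixed $k\ge2$, the problem is W[1]-hard with parameter $d$.

In this paper we solve the case $k=3$ in $O(n^{2d-1})$ time and $O(n)$ space for every fixed $d\ge2$ (Theorem 2.1). This saves a factor of $n^2$ in each such dimension. In the plane it improves both versions of the theorem of [3], to $O(n^3)$ time with linear space.

The algorithm subdivides the $3d$-dimensional space of triples of centers, and discards boxes whose cost is too high. In suitable coordinates, a box of size about $1/n$ around an optimum triple determines its clustering exactly. The main task is to show that few boxes survive. Apart from a correction for unequal cluster sizes, we prove that the triples near an optimum whose cost exceeds it by at most $\tau^2$ occupy volume $O(\tau^{d+1})$. To see where the exponent comes from, consider the circle through the three centers. Once its axis is fixed, its remaining $d-1$ parameters are nearly determined. Once the circle is fixed, the cost is submodular in the positions of the centers, and this removes two more degrees of freedom.

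Several ingredients have precedents. Grids of candidate centers were used for approximation by Matoušek [7], and global optimization methods for $k$-means appear in [4, 10]. Measuring a subdivision search by the size of the nearly optimum set is a known principle; see Munos [8]. Our Lemma 2.2 is related to the gap between clusters observed by Telgarsky and Vattani [12]. The uncrossing on a circle is in the spirit of the interleaving of extremal polygons [2] and the Monge property in one-dimensional quantization [13]. Our contribution is the volume estimate for arbitrary inputs and the exact algorithm that it yields.

## 2 Min-sum 3-clustering with sum-of-squared error

Throughout, $d\ge2$ is fixed, and hidden constants depend only on $d$. The model is the real RAM with the four arithmetic operations and comparisons. We assume that $S$ has at least three distinct points, since the problem is trivial otherwise. Let $\mathrm{OPT}$ be the least error of a 3-clustering.

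For a 3-clustering $P$ and a triple of centers $c=(c_1,c_2,c_3)$, put
$$F(P,c)=\sum_j\sum_{p\in P_j}|p-c_j|^2,\qquad g_j(P,c)=\sum_{p\in P_j}(p-c_j).$$
Expanding the squares about the centroids, and omitting empty clusters, gives
$$F(P,c)=\mathrm{Error}(P)+\sum_j |g_j(P,c)|^2/|P_j|. \tag{1}$$
In particular,
$$F(P,c)\le \mathrm{OPT}+\tau^2\quad\Longrightarrow\quad \sum_j |g_j(P,c)|^2/|P_j|\le\tau^2 . \tag{2}$$

The Voronoi partition $V(c)=(V_1(c),V_2(c),V_3(c))$ sends each point to its nearest center, with ties going to the smallest index. Define
$$F(c)=F(V(c),c),\qquad e(c)=\sqrt{F(c)-\mathrm{OPT}} .$$
Note that $\mathrm{OPT}\le F(c)\le F(P,c)$ for all $P$ and $c$.

### 2.1 Voronoi partitions near an optimum

In this subsection we choose a unit of length, locate the optimum centers roughly, and show that Voronoi partitions near them change slowly.

Compute an optimum 2-clustering $(Q_1,Q_2)$, with centroids $b_1,b_2$ and error $\mathrm{OPT}_2$. This takes $O(n^d)$ time and $O(n)$ space [3, Theorem 2.3]. (The direct $O(n^{d+1})$-time enumeration of linearly separable partitions would also be fast enough.) Let
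$$\gamma=\max\ \frac1{|T|}\Big\langle u,\sum_{p\in T}(p-b_i)\Big\rangle^2,$$
where the maximum is over $i\in\{1,2\}$, nonempty $T\subseteq Q_i$, and coordinate unit vectors $u$. For given $i$, $u$ and $|T|$, a best set $T$ is a prefix or a suffix of $Q_i$ in direction $u$. Hence $\gamma$ is found by sorting. It is positive because $S$ has three distinct points.

We scale the input so that $1\le\gamma\le4$. No square root is needed: if the maximum equals $x^2/|T|$, multiply all coordinates by $2^r/|x|$, where $|T|\le4^r<4|T|$.

For the analysis, fix any optimum 3-clustering $P^*$, with centroids $c^*=(c_1^*,c_2^*,c_3^*)$ and sizes $n_1\le n_2\le n_3$. Write $n_{ij}=\min(n_i,n_j)$.

**Lemma 2.1** *The clusters of $P^*$ are nonempty, and $n_{ij}|c_i^*-c_j^*|^2\ge1$ for $i\ne j$. For every $j$ there is an $i\in\{1,2\}$ with $\sqrt{n_j}\,|c_j^*-b_i|\le10\sqrt d$.*

**Proof.** For nonempty $T\subseteq Q_i$, let $\Delta(T)=|T|\,|\bar p(T)-b_i|^2$. By the scaling, $\Delta(T)\le4d$ for all $T$, and $\Delta(T)\ge1$ for some $T$. Serving $T$ by a third center at $\bar p(T)$ saves $\Delta(T)$. Thus $\mathrm{OPT}\le\mathrm{OPT}_2-1$, and no cluster of $P^*$ is empty.

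Serving the smaller of $P_i^*$ and $P_j^*$ by the centroid of the other gives $\mathrm{OPT}_2\le\mathrm{OPT}+n_{ij}|c_i^*-c_j^*|^2$. This proves the first inequality.

Let $E$ be the error of the partition into the nonempty sets $T_{ij}=Q_i\cap P_j^*$. By (1),
$$\sum_{i,j}|T_{ij}|\,|\bar p(T_{ij})-c_j^*|^2=\mathrm{OPT}-E\le\mathrm{OPT}_2-E=\sum_{i,j}\Delta(T_{ij})\le24d .$$
Given $j$, choose $i$ with $|T_{ij}|\ge n_j/2$. The triangle inequality gives $\sqrt{n_j/2}\,|c_j^*-b_i|\le\sqrt{24d}+\sqrt{4d}$, which implies the claim. □

On triples we use the norm
$$\|v\|=\max_j\sqrt{n_j}\,|v_j| .$$
Let $B(r)$ be the closed ball of radius $r$ about $c^*$ in this norm. Let $\mathrm{vol}$ be Lebesgue measure on triples, normalized so that $\mathrm{vol}\,B(r)=r^{3d}$. Put
$$\eta=1/800,\qquad \lambda=\sqrt{n/n_1}.$$
By (1),
$$F(c)\le F(P^*,c)\le\mathrm{OPT}+3\|c-c^*\|^2 . \tag{3}$$
If $c\in B(\eta)$ and $i\ne j$, Lemma 2.1 gives $|c_i-c_i^*|\le\eta|c_i^*-c_j^*|$. Therefore
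$$\frac1{2\sqrt{n_{ij}}}\le\frac12|c_i^*-c_j^*|\le|c_i-c_j|\le2|c_i^*-c_j^*| . \tag{4}$$

**Lemma 2.2** *Let $c,c'\in B(\eta)$.*

*(a) We have $n_j/2\le|V_j(c)|\le2n_j$ for all $j$. If $\|c-c^*\|<1/(26n)$, then $V(c)=P^*$.*

*(b) We have $e(c')\le e(c)+3\|c-c'\|$.*

*(c) For $i\ne j$, we have $|V_i(c)\cap V_j(c')|\le13\,(e(c)+3\|c-c'\|)\,n_{ij}$.*

**Proof.** Suppose that a 3-clustering $P$ has $|P_l|\le2n_l$ for all $l$, and that $F(P,c)\le\mathrm{OPT}+\tau^2$ with $0\le\tau\le1/100$. We first show that
$$|P_i\cap V_j(c)|\le13\,\tau\, n_{ij}\qquad(i\ne j). \tag{5}$$

Let $T=P_i\cap V_j(c)$, $t=|T|$ and $h=c_j-c_i$. Form $P'$ from $P$ by moving $T$ to cluster $j$. The saving $F(P,c)-F(P',c)$ lies in $[0,\tau^2]$, and equals
$$2\Big\langle\sum_{p\in T}(p-c_i),h\Big\rangle-t|h|^2=2\Big\langle\sum_{p\in T}(p-c_j),h\Big\rangle+t|h|^2 .$$
For either $l\in\{i,j\}$, applying (2) to $P$ and $P'$ gives
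$$\Big|\sum_{p\in T}(p-c_l)\Big|=|g_l(P,c)-g_l(P',c)|\le2\tau\sqrt{2n_l+t}.$$
Choose $l$ with $n_l=n_{ij}$, and use the corresponding expression for the saving. We obtain
$$t|h|^2\le\tau^2+4\tau|h|\sqrt{2n_{ij}+t}.$$
Put $x=t/n_{ij}$. Since $n_{ij}|h|^2\ge1/4$ by (4),
$$x\le4\tau^2+8\tau\sqrt{2+x}\le4\tau^2+4\tau(3+x).$$
Thus $x\le13\tau$, which is (5).

For (a), apply (5) with $P=P^*$ and $\tau=2\|c-c^*\|$, as (3) permits. Cluster $j$ gains at most $26\tau n_j\le n_j/2$ points, and loses at most as many. If $\|c-c^*\|<1/(26n)$, the right side of (5) is less than one, so no point changes its cluster.

For (b), put $v=c'-c$. By (a), $\sum_j|V_j(c)|\,|v_j|^2\le6\|v\|^2$. By (2) and the Cauchy–Schwarz inequality,
$$\begin{aligned}F(V(c),c')&=F(c)-2\sum_j\langle g_j(V(c),c),v_j\rangle+\sum_j|V_j(c)|\,|v_j|^2\\&\le\mathrm{OPT}+(e(c)+3\|v\|)^2 .\end{aligned}$$
This proves (b). Since $e(c)+3\|v\|\le8\eta=1/100$, we may also apply (5) to the partition $V(c)$ and the triple $c'$. This proves (c). □

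### 2.2 Volume of the nearly optimum triples

We now bound the freedom of a nearly optimum triple. We first move one center, then three centers along a circle, and finally the circle itself.

**Lemma 2.3** *Suppose that $c,c'\in B(\eta)$ differ only in the $l$-th center and that $e(c),e(c')\le\tau$. Then $\|c-c'\|=O(\tau\sqrt{n/n_l})$.*

**Proof.** Write $V_j=V_j(c)$ and $g_j=g_j(V(c),c)$, and define $V_j',g_j'$ likewise for $c'$. By (2), $|g_j|,|g_j'|\le\tau\sqrt n$.

Fix $j\ne l$ and put $y=2(c_l-c_j)/|c_l-c_j|^2$. Points of $V_j$ satisfy $\langle y,p-c_j\rangle\le1$, and points of $V_l$ satisfy $\langle y,p-c_j\rangle\ge1$. The comparison between the two unmoved centers is the same for $c$ and $c'$, so $V_j'\setminus V_j\subseteq V_l$. Hence
$$\langle y,g_j-g_j'\rangle\le|V_j\setminus V_j'|-|V_j'\setminus V_j|=|V_j|-|V_j'| .$$
It follows that $|V_j'|-|V_j|\le4\tau\sqrt n/|c_l-c_j|$. Exchanging $c$ and $c'$ and using (4), we get
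$$\big||V_j'|-|V_j|\big|\cdot|c_j-c_l'|=O(\tau\sqrt n).$$

Now evaluate $\sum_{p\in S}(p-c_l')$ with each of the two partitions. This gives
$$|V_l|\,(c_l-c_l')=\sum_j(g_j'-g_j)+\sum_{j\ne l}(|V_j'|-|V_j|)(c_j-c_l').$$
The right side has length $O(\tau\sqrt n)$, and $|V_l|\ge n_l/2$. □

The set $B(\eta)$ is a product $K_1\times K_2\times K_3$ of Euclidean balls, which are disjoint by (4). Let $\Gamma$ be an oriented circle that meets all three. By (4), its radius satisfies
$$R\ge1/(4\sqrt{n_1}). \tag{6}$$
This exceeds the diameter of each $K_j$. Thus $\Gamma\cap K_j$ is an arc shorter than a semicircle, on which arc length and Euclidean distance agree within a factor $\pi/2$.

Describe $c_j\in\Gamma\cap K_j$ by the coordinate $s_j$, defined as $\sqrt{n_j}$ times the arc length from the beginning of this arc. The triples of $B(\eta)$ lying on $\Gamma$ then correspond to a product of three intervals, with $s=(s_1,s_2,s_3)\in[0,1]^3$.

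**Lemma 2.4** *For every such circle and every $\tau>0$, the vectors $s$ whose triples satisfy $e\le\tau$ form a set of three-dimensional measure $O(\lambda\tau^2)$.*

**Proof.** Let $c,c'$ have coordinates $s,s'$. Let $c^-$ and $c^+$ be the triples given by the coordinatewise minimum and maximum of $s$ and $s'$. We claim that
$$F(c^-)+F(c^+)\le F(c)+F(c'). \tag{7}$$

The six points $c_1^-,c_1^+,c_2^-,c_2^+,c_3^-,c_3^+$ occur on $\Gamma$ in this cyclic order. Counted with multiplicity, they are the centers of $c$ and $c'$. A closed ball of radius $r$ about a point $p\in S$ meets $\Gamma$ in a connected set. If it contains exactly one of the six points, it meets exactly one of the triples $c^-,c^+$ and exactly one of $c,c'$. If it contains at least two, it contains two consecutive ones, and so meets both $c^-$ and $c^+$. Hence the ball never misses more of $c^-,c^+$ than of $c,c'$. Integrating this comparison against $2r\,dr$ and summing over $p$ proves (7).

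Suppose now that $e(c),e(c')\le\tau$ and $\sum_js_j=\sum_js_j'$. Since $F(c^-)\ge\mathrm{OPT}$, (7) gives $e(c^+)\le\sqrt2\,\tau$. Put $\delta=s'-s$, and let $l$ be any index maximizing $|\delta_l|$. Exchanging $c$ and $c'$ if necessary, assume $\delta_l\ge0$. The entries of $\delta$ sum to zero, so the other two are nonpositive. Thus $c^+$ differs from $c$ only in the $l$-th center, and Lemma 2.3 gives
$$\max_j|\delta_j|=O(\tau\sqrt{n/n_l}).$$
This is always $O(\lambda\tau)$. If also $\delta_1=0$, we may take $l=3$, and the bound is $O(\tau)$ because $n_3\ge n/3$.

Use the coordinates $(s_1+s_2+s_3,\ s_1,\ s_3)$, a change that preserves measure. On the set in question, the first coordinate lies in $[0,3]$. Given the first, the second lies in an interval of length $O(\lambda\tau)$. Given both, the third lies in an interval of length $O(\tau)$. □

Define
$$Z(\tau)=\{c\in B(\eta/2): e(c)\le\tau\}.$$

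**Lemma 2.5** *For every $\tau>0$, $\mathrm{vol}\,Z(\tau)=O(\lambda\tau^{d+1})$.*

**Proof.** Collinear triples have measure zero. Every other triple has a unique representation
$$c_j=a+z+R\,u(\theta_j)\qquad(j=1,2,3).$$
Here $L$ is the two-dimensional linear subspace parallel to the triple, $a\in L$, $z\in L^\perp$, $R>0$, and $u(\theta)$ is a fixed parametrization of the unit circle of $L$ by angle. The triples with given $(L,a)$ form a *fiber*. They are the triples whose circumcircle has axis $a+L^\perp$. For $d=2$ there is only one $L$, and $z$ is absent.

*The measure on a fiber.* Let $A$ be the area of the triangle $c_1c_2c_3$. The affine Blaschke–Petkantschin formula [11, Theorem 7.2.7] states that, up to a constant factor, integration over triples in $\mathbb R^d$ equals integration over triples in the plane $z+L$ with weight $A^{d-2}$, followed by integration with respect to $dz\,dL$. Here $dL$ is the rotation-invariant measure.

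Within one plane, the Jacobian of $(a,R,\theta)\mapsto c$ is $R^3$ times twice the area of the triangle $u(\theta_1)u(\theta_2)u(\theta_3)$, that is, $2RA$. Hence $\mathrm{vol}$ is proportional to
$$(R\,A^{d-1}\,dz\,dR\,d\theta_1d\theta_2d\theta_3)\;da\,dL. \tag{8}$$

Consider the part of one fiber inside $B(\eta)$. There $R$ is the distance from $c_3$ to a fixed axis, so it varies by at most $2\eta/\sqrt{n_3}$. By (6), it varies by a factor of at most two. Since
$$A=|c_1-c_2|\,|c_2-c_3|\,|c_3-c_1|/(4R),$$
(4) shows that $A$ also varies by a bounded factor. Thus, on this part of the fiber, the measure in parentheses in (8) agrees within bounded factors with a multiple of
$$d\nu=n^{(d-1)/2}\,dz\,dR\,\prod_{j}\big(\sqrt{n_j}\,R\,d\theta_j\big).$$
The multiple may depend on the fiber. For fixed $(z,R)$, the last product is the measure $ds_1ds_2ds_3$ of Lemma 2.4.

Fix a fiber that meets $Z(\tau)$. We compare the measures of its parts in $B(\eta)$ and in $Z(\tau)$.

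*The part in $B(\eta)$.* Start from a triple of the fiber in $Z(\tau)$. Change each of $z$ and $R$ by at most $\eta/(6\sqrt n)$, and then slide each $c_j$ along the circle by an arc of length at most $\eta/(6\sqrt{n_j})$. The triple moves by at most $\eta/2$ in norm, so it stays in $B(\eta)$. Therefore this part has $\nu$-measure $\Omega(1)$.

*The part in $Z(\tau)$.* On the entire fiber,
$$F(z,R,\theta)=\sum_{p\in S}|p-a-z|^2+nR^2-2R\,\Phi(\theta),\qquad \Phi(\theta)=\sum_{p\in S}\max_j\langle p-a,u(\theta_j)\rangle .$$
Let $(z,R,\theta)$ and $(z',R',\theta')$ lie in $Z(\tau)$, with $\Phi(\theta)\ge\Phi(\theta')$. Then
$$F(z',R',\theta)\le F(z',R',\theta')\le\mathrm{OPT}+\tau^2 .$$
For fixed $\theta$, the function $F$ is $n(|z|^2+R^2)$ plus an affine function of $(z,R)$. Hence
$$\mathrm{OPT}\le F\Big(\frac{z+z'}2,\frac{R+R'}2,\theta\Big)\le\mathrm{OPT}+\tau^2-\frac n4\big(|z-z'|^2+(R-R')^2\big).$$
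So $(z,R)$ is confined to a $(d-1)$-dimensional ball of radius $2\tau/\sqrt n$. Applying Lemma 2.4 for each $(z,R)$, we find that this part has $\nu$-measure $O(\tau^{d-1}\cdot\lambda\tau^2)$.

Consequently, on every fiber, $Z(\tau)$ occupies a fraction $O(\lambda\tau^{d+1})$ of $B(\eta)$ with respect to the fiber measure in (8). Integrating over $(L,a)$ proves the lemma. □

We next turn the volume estimate into a count. At fine scales the smallest cluster no longer changes, and this compensates for the factor $\lambda$.

**Lemma 2.6** *Let $\kappa\ge1$ be a constant and $0<\tau\le\eta/4$. Let $X\subseteq B(\eta/4)$ be a set of triples with pairwise distances at least $\tau$, each satisfying $e\le\kappa\tau$. Then $|X|=O(\lambda\,n_1^{d-1}\tau^{-d})$.*

**Proof.** The open balls of radius $\tau/2$ about the triples of $X$ are disjoint. By Lemma 2.2(b), they lie in $Z((\kappa+2)\tau)$. Lemma 2.5 therefore gives
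$$|X|=O(\lambda\tau^{d+1}/\tau^{3d})=O(\lambda\tau^{-(2d-1)}). \tag{9}$$
Put $\rho=\eta/(4\kappa n_1)$. If $\tau\ge\rho$, then (9) implies the lemma.

Suppose that $\tau<\rho$, and let $Y$ be a maximal subset of $X$ with pairwise distances at least $\rho$. Applying (9) to $Y$ and $\rho$ gives $|Y|=O(\lambda n_1^{2d-1})$. For $y\in Y$, let
$$W=\{c\in Z((\kappa+2)\tau):\|c-y\|\le2\rho\}.$$
We have $13(e(y)+6\rho)n_1\le13(\kappa+6)\rho n_1<1$. By Lemma 2.2(c), no point enters or leaves the first cluster when $y$ is replaced by $c\in W$. Thus $V_1(c)=V_1(y)$ throughout $W$. The centers of $c\in W$ are therefore restricted as follows.

- By (2) and Lemma 2.2(a), $c_1$ is within $O(\tau/\sqrt{n_1})$ of the centroid of $V_1(y)$.
- The center $c_2$ is within $2\rho/\sqrt{n_2}$ of $y_2$.
- Given $c_1$ and $c_2$, Lemma 2.3 confines $c_3$ to a set of diameter $O(\tau/\sqrt{n_3})$.

Hence $\mathrm{vol}\,W=O(\tau^{2d}\rho^d)$. If a triple of $X$ is within $\rho$ of $y$, its ball of radius $\tau/2$ lies in $W$. So there are $O((\rho/\tau)^d)$ such triples. Every triple of $X$ is within $\rho$ of some $y\in Y$, and thus
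$$|X|=O\big(\lambda n_1^{2d-1}(\rho/\tau)^d\big)=O(\lambda n_1^{d-1}\tau^{-d}).\qquad\square$$

### 2.3 An exact algorithm with linear space

A *box* is a product $C_1\times C_2\times C_3$ of three closed axis-parallel cubes in $\mathbb R^d$. A point $p\in S$ is *decided* for the box if, for some $i$,
$$\max_{x\in C_i}|p-x|^2<\min_{x\in C_j}|p-x|^2\qquad\text{for both } j\ne i .$$
This can be tested in constant time. A decided point belongs to $V_i(c)$ for every triple $c$ of the box, and remains decided for all boxes contained in it. The next lemma shows that few points are undecided for a nearly optimum box.

**Lemma 2.7** *Suppose that a box has midpoint $c\in B(\eta/2)$, and that all its triples are within distance $r$ of $c$, where $0<r\le\eta/(8d)$. Then $O((e(c)+r)n)$ points are undecided for it.*

**Proof.** Let $p\in V_i(c)$ be undecided. Then, for some $j\ne i$,
$$|p-c_j|-|p-c_i|\le r/\sqrt{n_i}+r/\sqrt{n_j}. \tag{10}$$
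For $l\in\{i,j\}$, put $D_l=|p-c_l|$ and $h_l=4\sqrt d\,r/\sqrt{n_l}$. Choose a signed coordinate unit vector $u_l$ with $\langle u_l,p-c_l\rangle\ge D_l/\sqrt d$. Define $c'$ by
$$c_i'=c_i-h_iu_i,\qquad c_j'=c_j+h_ju_j,$$
leaving the third center fixed. Then $\|c'-c\|=4\sqrt d\,r$, so $c'\in B(\eta)$.

Since $p\in V_i(c)$, (4) gives $D_j\ge|c_i-c_j|/2\ge1/(4\sqrt{n_j})\ge\sqrt d\,h_j$. Therefore
$$\begin{aligned}|p-c_j'|^2&\le D_j^2-h_jD_j/\sqrt d\le(D_j-2r/\sqrt{n_j})^2,\\ |p-c_i'|^2&\ge(D_i+h_i/\sqrt d)^2=(D_i+4r/\sqrt{n_i})^2 .\end{aligned}$$
By (10), $p$ is strictly closer to $c_j'$ than to $c_i'$, so $p\notin V_i(c')$.

There are at most $6(2d)^2$ possible triples $c'$. For each of them, Lemma 2.2(c) shows that $O((e(c)+r)n)$ points change their cluster. □

The algorithm does not know the sizes $n_j$, so it tries all *weight vectors* $w=(w_1,w_2,w_3)$ of powers of two with $1\le w_1\le w_2\le w_3\le\sqrt n$. For a given $w$, a box has *size* $\tau$ if its $j$-th cube has side $\tau/w_j$. Its $2^{3d}$ *children* are obtained by halving every side. Put
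$$\tau_t=2^{-t}\eta/(8d^2),$$
and let $m$ be the least nonnegative integer with $\sqrt d\,\tau_m<1/(26n)$. Then $\tau_m=\Theta(1/n)$ and $m=O(\log n)$.

For each $w$ and each $(i_1,i_2,i_3)\in\{1,2\}^3$, cover the set
$$\{c:\ |c_j-b_{i_j}|\le10\sqrt d/w_j\ \text{ for } j=1,2,3\}$$
by $O(1)$ boxes of size $\tau_0$, called *roots*. The *search* from a root is defined as follows.

1. The root is the only visited box at depth $0$.
2. For $t=0,\dots,m-1$, let $M_t$ be the least value of $F$ at the midpoints of the visited boxes at depth $t$. Such a box is *kept* if its midpoint $c$ satisfies $F(c)\le M_t+3d\tau_t^2$. The children of the kept boxes are the visited boxes at depth $t+1$.
3. Among the midpoints $c$ of the visited boxes at depth $m$, return one minimizing $\mathrm{Error}(V(c))$.

To save space, we carry out the search in passes $t=0,\dots,m$. Pass $t$ is a depth-first traversal down to depth $t$, which uses the stored numbers $M_0,\dots,M_{t-1}$. It computes $M_t$ if $t<m$, and performs step 3 if $t=m$.

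For each box on the current path we store, for each cluster, the number, the sum and the sum of squared lengths of its decided points. All points are held in one array, in which the undecided points of each box on the path form a prefix. A child is processed by scanning and rearranging the prefix of its parent. The same scan gives $F(c)$ and $\mathrm{Error}(V(c))$ for the child's midpoint $c$. Thus a child takes $O(1+q)$ time if its parent has $q$ undecided points, and every search uses $O(n)$ space.

**Lemma 2.8** *There is a constant $C_d$ such that, for some weight vector $w$ and one of its roots, the search takes at most $C_d\,w_1n^{2d-3/2}$ steps and examines in step 3 a midpoint $c$ with $V(c)=P^*$.*

**Proof.** Choose $w$ with $w_j\le\sqrt{n_j}<2w_j$ for all $j$. By Lemma 2.1, one of its roots contains $c^*$. Consider the search from this root. Every triple of a box at depth $t$ is within distance $\sqrt d\,\tau_t$ of its midpoint, and distinct midpoints at depth $t$ are at distance at least $\tau_t$. In particular, the root lies in $B(\eta/4)$.

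If a visited box at depth $t<m$ contains $c^*$, then by (3) its midpoint satisfies
$$F(c)\le\mathrm{OPT}+3d\tau_t^2\le M_t+3d\tau_t^2,$$
and the box is kept. By induction, a box containing $c^*$ is visited at every depth. At depth $m$ its midpoint is at distance less than $1/(26n)$ from $c^*$, so its Voronoi partition is $P^*$ by Lemma 2.2(a).

The same argument gives $M_t\le\mathrm{OPT}+3d\tau_t^2$. Hence the midpoint of every kept box at depth $t$ satisfies $e\le\sqrt{6d}\,\tau_t$. By Lemma 2.6 there are $O(\lambda n_1^{d-1}\tau_t^{-d})$ such boxes. By Lemma 2.7 each has $O(n\tau_t)$ undecided points. Since $n\tau_t=\Omega(1)$, processing all their children once takes time
$$O\big(\lambda n_1^{d-1}\,n\,\tau_t^{-(d-1)}\big)=O\big(\lambda n_1^{d-1}n^d\,2^{-(m-t)(d-1)}\big).$$
This work occurs in $m-t$ passes, and the series $\sum_{i\ge1}i\,2^{-i(d-1)}$ converges. The root itself takes $O(n\log n)$ time over all passes. The total is therefore $O(\lambda n_1^{d-1}n^d)$. Finally, since $d\ge2$,
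$$\lambda n_1^{d-1}n^d=\sqrt{n_1}\;n_1^{d-2}\,n^{d+1/2}\le2w_1n^{2d-3/2}.\qquad\square$$

We can now prove the main result.

**Theorem 2.1** *For every fixed $d\ge2$, a 3-clustering of $n$ points in $\mathbb R^d$ with minimum sum-of-squared error can be computed deterministically in $O(n^{2d-1})$ time and $O(n)$ space on the real RAM. In particular, the planar problem can be solved in $O(n^3)$ time and $O(n)$ space.*

**Proof.** Perform the preprocessing of Section 2.1. Then run the searches for all weight vectors and roots, one after another. Abandon a search with weight vector $w$ if it exceeds $C_d\,w_1n^{2d-3/2}$ steps. Among the returned triples, select one with least $\mathrm{Error}(V(c))$, and output $V(c)$. By Lemma 2.8, this error is $\mathrm{OPT}$.

Each weight vector has $O(1)$ roots. Summing three geometric series over powers of two gives
$$\sum_{w_3\le\sqrt n}\ \sum_{w_2\le w_3}\ \sum_{w_1\le w_2}w_1\le8\sqrt n .$$
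So the searches take $O(n^{2d-1})$ time in total, which also covers the preprocessing. They all reuse the same $O(n)$ space. □

The clustering $P^*$ in Lemma 2.8 was an arbitrary optimum, and the algorithm does not depend on it. Every optimum clustering is therefore the Voronoi partition of one of the $O(n^{2d-1})$ midpoints examined. This gives the following.

**Theorem 2.2** *For fixed $d\ge2$, any $n$ points in $\mathbb R^d$, at least three of them distinct, have $O(n^{2d-1})$ optimum 3-clusterings with respect to the sum-of-squared error.*

## 3 Concluding Remarks

For three clusters, restricting attention to nearly optimum centers saves a factor of $n^2$ over the enumeration of candidate partitions, and needs only linear space. In the three-dimensional setting of color quantization, the time becomes $O(n^5)$. The constants in our analysis are large, and we make no claim about practical speed.

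The results concern $k=3$ only. The proof of Lemma 2.5 uses a circle through all the centers, and four or more centers need not lie on one. We do not know whether the volume estimate with exponent $d+1$ holds for larger $k$. We also leave open whether the exponent $2d-1$ can be lowered, and in particular whether the planar problem can be solved in subcubic time.

## References

[1] T. Bai, F. Fomin and X. Xu, Exact Euclidean k-means: Faster in the plane, hard beyond it, arXiv:2612.26377, 2026.

[2] J. E. Boyce, D. P. Dobkin, R. L. Drysdale and L. J. Guibas, Finding extremal polygons, *SIAM Journal on Computing*, 14 (1985), pp.134–147.

[3] S. Hasegawa, H. Imai, M. Inaba, N. Katoh and J. Nakano, Efficient algorithms for variance-based k-clustering, *IPSJ SIG Notes*, Algorithms 33-12, 1993.

[4] K. Hua, M. Shi and Y. Cao, A scalable deterministic global optimization algorithm for clustering problems, *Proceedings of the 38th International Conference on Machine Learning*, 2021.

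[5] M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, *Proceedings of the 10th Annual ACM Symposium on Computational Geometry*, 1994, pp.332–339.

[6] M. Mahajan, P. Nimbhorkar and K. Varadarajan, The planar k-means problem is NP-hard, *Theoretical Computer Science*, 442 (2012), pp.13–21.

[7] J. Matoušek, On approximate geometric k-clustering, *Discrete & Computational Geometry*, 24 (2000), pp.61–84.

[8] R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness, *Advances in Neural Information Processing Systems*, 24, 2011.

[9] S. Onn and L. J. Schulman, The vector partition problem for convex objective functions, *Mathematics of Operations Research*, 26 (2001), pp.583–590.

[10] M. Ryner, J. Kronqvist and J. Karlsson, A cutting plane algorithm for globally solving low dimensional k-means clustering problems, arXiv:2402.13595, 2024.

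[11] R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, Berlin, 2008.

[12] M. Telgarsky and A. Vattani, Hartigan's method: k-means clustering without Voronoi, *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*, 2010.

[13] X. Wu, Optimal quantization by matrix searching, *Journal of Algorithms*, 12 (1991), pp.663–673.
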